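# WHEN CAN MOMENTUM BE RETAINED? A SHARP SWITCHING THRESHOLD FOR ALL STATIC FIRST-ORDER METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A momentum method carries information gathered on an objective that may since have changed. We determine when this information can be used. The objectives have condition number $\kappa$, share a minimizer, and switch at unknown times, once every $\tau$ gradient queries on average. We optimize over all *static* methods, whose coefficients are fixed in advance. This class contains every prescribed schedule of step sizes, momenta, restarts and partial retentions, with unlimited memory and randomization. On quadratics there is a sharp transition at $\tau_c=(\frac18+o(1))\sqrt\kappa\log\kappa$. Below it, the rate of gradient descent is exactly optimal. Above it, a slightly detuned heavy ball that is never reset is asymptotically optimal. The same dichotomy holds for longer commit lengths, with restarted Chebyshev iteration in place of gradient descent. Observing gradients removes the barrier. A gradient-only checkpoint attains the rate $\Theta(\min\{\tau/\kappa,\kappa^{-1/2}\})$ on all smooth strongly convex objectives, which is optimal among deterministic methods. Feedback can therefore be worth a factor of order $\sqrt\kappa$, although it gives no worst-case gain on a fixed objective.

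## 1 INTRODUCTION

Acceleration relies on old gradients, and a change of objective makes them unreliable. Anonymous (2026) studies one remedy: multiply the heavy-ball velocity by a fixed factor at regular boundaries. Over the spectral class of Polyak's tuning, stability then requires an interval of order $\sqrt\kappa\log\kappa$, even with the best factor. That paper also tests checkpoints that inspect the trajectory, and reports no general speedup from certification. These findings raise a broader question: *is the interval $\sqrt\kappa\log\kappa$ a defect of heavy ball, of every predetermined policy, or of first-order information itself?*

Both extremes of switching frequency are understood. On a fixed objective, a method with predetermined coefficients attains the exact minimax distance to the minimizer (Drori & Taylor, 2022; Taylor & Drori, 2023). When the problem can change at every step, acceleration fails in several models (Knyazev & Lashuk, 2007; Lessard & Seiler, 2020; Kovalev et al., 2021; Metelev et al., 2023).

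The closest result between these extremes is due to Rogozin et al. (2020). They show that Nesterov's method accelerates on functions with a common minimizer if the fraction of steps with a change is below order $1/(\sqrt\kappa\log\kappa)$. They leave the necessity of this condition open. Dvinskikh et al. (2026) study piecewise-constant networks under two further assumptions: changes have a minimum spacing, and an ideal detector reports them. Sensitivity of accelerated methods to oracle errors and to Hessian drift is analyzed by Devolder et al. (2014) and Pasechnyuk-Vilensky & Takáč (2026). To our knowledge, none of these works gives the optimal rate under rare, unreported switches.

**Contributions.** First, we prove a finite-horizon lower bound for every static method, using scalar quadratics. It shows that the condition of Rogozin et al. is necessary in this class, up to a constant. Second, we match the bound on quadratics with noncommuting Hessians. This identifies the threshold's leading constant, the exact rate below it, and the asymptotic rate above it. Third, we determine the optimal adaptive rate up to constants, on quadratic and nonlinear objectives. For adaptive methods the logarithm disappears, and partial acceleration survives at much higher switching frequencies.

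## 2 Model and scope

Let $\mathcal F$ be the $L$-smooth, $\mu$-strongly convex functions on Euclidean spaces of any finite dimension, and let $\mathcal Q\subset\mathcal F$ be the quadratics. Assume $\kappa=L/\mu\ge2$ and put

$$\delta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \cosh\delta=\frac{\kappa+1}{\kappa-1},\qquad \sinh\delta=\frac{2\sqrt\kappa}{\kappa-1}. \tag{1}$$

Thus $\delta\sim2/\sqrt\kappa$ is the rate of Polyak's heavy ball on a fixed quadratic (Polyak, 1964). The rate of gradient descent is $\log\cosh\delta\sim2/\kappa$.

An instance consists of a starting point $x_0$ and functions $f_0,\dots,f_{T-1}$ with a common minimizer $x_\star$. Query $t$ returns $g_t=\nabla f_t(x_t)$, and the output is $x_T$. A *switch* is an index $t$ with $f_t\ne f_{t-1}$. There are at most $S$ switches, all at multiples of a *commit length* $h$ that divides $T$. The case $h=1$ places no restriction on their positions. A method may know $\mu,L,h,S,T$, but it is not told when switches occur.

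A method is *static* if

$$x_t=x_0-\sum_{i<t}c_{t,i}\,g_i,\qquad 1\le t\le T, \tag{2}$$

where the real coefficients are chosen independently of the instance, possibly at random. Their signs and sizes are unrestricted. A method is *adaptive* if $x_t$ is any deterministic function of the earlier observations.

Let $E_{\rm st}(T,S)$ and $E_{\rm ad}(T,S)$ be the minimax values of $\mathbb E\|x_T-x_\star\|/\|x_0-x_\star\|$ for these two classes. For an average interval $\tau\ge h$, define the rate

$$R_{\rm st}(\tau)=\liminf_{T\to\infty,\ h\mid T}-\frac1T\log E_{\rm st}(T,\lfloor T/\tau\rfloor), \tag{3}$$

and define $R_{\rm ad}$ in the same way. Larger rates are better. Both are nondecreasing in $\tau$.

**Scope and information.** Gradients are exact. A shared minimizer arises, for example, when the weights of an interpolating regression problem change. Section 3 also covers a fixed quadratic with Hessian $H$ and changing preconditioners $P_t$, through the matrices $H^{1/2}P_tH^{1/2}$. In Anonymous (2026), the adversary changes the heavy-ball rule and the designer chooses an interval and a retention. Here the adversary changes only the objective, and the designer chooses the whole method.

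## 3 Static methods: a sharp retention threshold

Running $h$ Chebyshev steps in each block, and discarding all memory at its boundary, gives the rate

$$R_0=\frac1h\log\cosh(h\delta). \tag{4}$$

For $h=1$ this method is gradient descent with step $2/(L+\mu)$. Carrying information across boundaries can improve the rate only beyond

$$\tau_c=\sup\{\tau\ge h:\ R_{\rm st}(\tau)=R_0\}.$$

**Theorem 1 (Sharp static threshold).** *Consider $\mathcal Q$ and suppose $h\delta\le1$. For every $S\ge0$ and every multiple $T$ of $h$,*

$$E_{\rm st}(T,S)\ \ge\ \frac1{\cosh(h\delta)^{T/h}+(h\sinh\delta)^{\lfloor S/2\rfloor}e^{\delta T}}. \tag{5}$$

*This bound already holds in dimension one. For every $0<\eta\le\frac12$, a block heavy-ball method without resets gives, in every dimension,*

$$E_{\rm st}(T,S)\ \le\ \sqrt3\left(\frac4{\eta h\delta}\right)^{(S+1)/2}e^{-(1-\eta)\delta T}. \tag{6}$$

*Consequently, for all $\tau\ge h$,*

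$$\max\left\{R_0,\ \delta-\frac{\log(8e\tau/h)}{2\tau}\right\}\le R_{\rm st}(\tau)\le\max\left\{R_0,\ \delta-\frac{\log(1/(h\sinh\delta))}{2\tau}\right\}. \tag{7}$$

*Put $\Lambda=\log(1/(h\delta))$. As $h\delta\to0$,*

$$\Lambda-o(1)\ \le\ 2\delta\tau_c\ \le\ \Lambda+\log\Lambda+3, \tag{8}$$

*and $R_{\rm st}(c\tau_c)=(1-1/c+o(1))\,\delta$ for each fixed $c>1$. In particular, for $h=1$,*

$$\tau_c=\left(\tfrac18+o(1)\right)\sqrt\kappa\log\kappa. \tag{9}$$

**Why the lower bound covers every schedule.** On scalar quadratics, the final error of a static method is a polynomial in the successive curvatures. It equals one when they all vanish. The classical argument sets all curvatures equal and extrapolates the resulting polynomial $q$ from $[\mu,L]$ to zero (Nemirovsky, 1992; Arjevani & Shamir, 2016).

Switching supplies more information about $q$. With $2j$ switches, the adversary can vary any $j$ blocks independently. An error guarantee therefore also bounds the first $j$ derivatives of $q$. In Taylor's formula, the terms of order below $j$ are dominated by those of restarted Chebyshev iteration. Only the remainder can grow at the accelerated rate, and it carries the factor $(h\sinh\delta)^j$. These are the two terms in (5). The combination of a one-variable restriction with Markov's inequality is familiar from Boolean approximation (Nisan & Szegedy, 1994). Appendix A.1 contains the proof.

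**Why heavy ball matches it.** We assign a Lyapunov function to each Hessian and charge for each switch, as in standard switched-system analysis (Branicky, 1998; Hespanha & Morse, 1999). The choice of function determines the constant. For $h=1$, the usual energy can jump by a factor $\kappa$. Dividing each modal energy by its frequency gives the oscillator's action, which jumps only by $O(\sqrt\kappa/\eta)$. The detuning $\eta$ moves the spectrum away from both repeated roots. Two switches then cost about $\sqrt\kappa$ in distance, as (5) requires.

**Reading the threshold.** Below $\tau_c$, no retention, averaging or step-size schedule improves the rate of full restart by any amount. At any fixed multiple $c>1$ of $\tau_c$, full retention is optimal to leading order. For example, take $\kappa=10^6$ and $h=1$. By (7), one switch per $1{,}500$ queries limits every static method to the rate of gradient descent.

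The effect does not depend on one-step disturbances. If each objective must persist for $h=\lceil\kappa^{b}\rceil$ steps, with fixed $0\le b<\frac12$, the threshold is still $(\frac{1-2b}8+o(1))\sqrt\kappa\log\kappa$. Nor does the adversary need long bursts of switches.

**Corollary 2 (Bounded bursts suffice).** *Fix $0<c<1$ and let $\tau=c\Lambda/(2\delta)$. There is an $N_0$ depending only on $c$ with the following property. Even if every interval of $t$ queries contains at most $N_0+t/\tau$ switches, the best static rate on $\mathcal Q$ is $(1+o(1))R_0$ as $h\delta\to0$.*

This is the average dwell-time condition of Hespanha & Morse (1999), with a chatter bound independent of $\kappa$.

## 4 Observable checkpoints: the optimal adaptive rate

From now on $h=1$. A checkpoint test must remain valid when the objective changes during a trial. Comparing gradient norms from different times does not meet this requirement, so we use a certificate built from one gradient.

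If $g=\nabla f_t(y)$, strong convexity places $x_\star$ in the ball with center $y-g/(2\mu)$ and radius $\|g\|/(2\mu)$. The projection of a saved point $x$ onto this ball is

$$x^+=\theta x+(1-\theta)\left(y-\frac g{2\mu}\right),\qquad \theta=\min\left\{1,\frac{\|g\|}{\|g+2\mu(x-y)\|}\right\}. \tag{10}$$

Set $\theta=0$ if $g=0$, and otherwise set $\theta=1$ if the denominator vanishes. However $y$ was produced,

$$\|x^+-x_\star\|^2\le\theta\,\|x-x_\star\|^2. \tag{11}$$

The contraction factor $\theta$ is observable. Projecting after an inexact proximal step is the idea of Solodov & Svaiter (1999), and enclosing balls are used in the geometric descent of Bubeck et al. (2015).

For proposals we use a known static routine $\mathsf G_m$. Given an $L'$-smooth convex function $F$ with minimizer $p$ and a starting point $x$, it makes $2m$ gradient queries and returns $y$ with

$$\|\nabla F(y)\|\le\frac{\sqrt8\,L'}{(m+1)^2}\|x-p\|. \tag{12}$$

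Appendix B.1 states the two published bounds that give (12).

**Algorithm 1: projected checkpoints.** Let $\bar n$ be the largest power of two not exceeding $\sqrt\kappa$. Start with $x=x_0$ and level $n=1$. Repeat the following round.

1. Query a gradient $g$ at $x$, and replace $x$ by $x-g/L$.
2. Put $\gamma=L/n^2$. Run $\mathsf G_{4n-1}$ from $x$ with $L'=2L$, answering each query $z$ by $\nabla f_t(z)+\gamma(z-x)$. Call the result $y$.
3. Query a gradient at $y$, and update $x$ by (10).
4. The round *succeeds* if $n=1$ or $\theta\le(1+n^2/\kappa)^{-1}$. On success replace $n$ by $\min\{2n,\bar n\}$. Otherwise halve $n$.

At any stopping time, output the saved point $x$. A round costs $8n$ queries.

**Theorem 3 (Optimal adaptive rate).** *There are absolute constants $c_1,c_2>0$ such that, on both $\mathcal Q$ and $\mathcal F$, for $0\le S<T$,*

$$e^{-c_2\Phi}\le E_{\rm ad}(T,S)\le e^{-c_1\Phi},\qquad \Phi=\min\left\{\frac T{\sqrt\kappa},\ \frac{T^2}{(S+1)\kappa}\right\}. \tag{13}$$

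*Algorithm 1 attains the upper bound without knowing $S$ or $T$. The lower bound holds even for equally spaced, known switch times. Hence*

$$R_{\rm ad}(\tau)=\Theta\big(\min\{\tau/\kappa,\ \kappa^{-1/2}\}\big). \tag{14}$$

*On $\mathcal Q$, moreover, $R_{\rm ad}(\tau)=(1-o(1))\delta$ whenever $\tau/\sqrt\kappa\to\infty$.*

Table 1: Optimal rates on quadratics for $h=1$, as $\kappa\to\infty$.

| Average interval | Static methods | Adaptive methods |
|---|---|---|
| $1\le\tau\le\sqrt\kappa$ | exactly $\log\frac{\kappa+1}{\kappa-1}$ | $\Theta(\tau/\kappa)$ |
| $\sqrt\kappa\ll\tau<\tau_c$ | exactly $\log\frac{\kappa+1}{\kappa-1}$ | $(2+o(1))/\sqrt\kappa$ |
| $\tau=c\tau_c$, fixed $c>1$ | $(2-2/c+o(1))/\sqrt\kappa$ | $(2+o(1))/\sqrt\kappa$ |

**What observation is worth.** In the middle row, static methods obtain no acceleration, while checkpoints obtain asymptotically all of it. The two theorems also determine the cost of a prescribed number of switches.

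**Corollary 4 (Query complexity).** *Let $\kappa\ge16$, $S\ge2$, $0<\varepsilon\le\frac14$ and $\ell=\log(1/\varepsilon)$. On both $\mathcal Q$ and $\mathcal F$, the least numbers of queries guaranteeing relative error $\varepsilon$ are, up to absolute constants,*

$$N_{\rm st}\asymp\min\big\{\kappa\ell,\ \sqrt\kappa\,(\ell+S\log\kappa)\big\},\qquad N_{\rm ad}\asymp\min\big\{\kappa\ell,\ \sqrt\kappa\,(\ell+\sqrt{S\ell})\big\}. \tag{15}$$

## 5 Discussion

The interval $\sqrt\kappa\log\kappa$ is the price of fixing the coefficients in advance. Additional memory, signed coefficients and random restarts do not reduce its order. A projection based on observed gradients does, and its guarantee extends to nonlinear objectives.

Several questions remain. Equation (8) leaves a window of width about $\log\Lambda$ in $2\delta\tau_c$. On $\mathcal F$ with $h=1$, our lower bound and the upper bound of Rogozin et al. place the threshold's leading constant between $\frac18$ and $1$; we do not determine it. The lower bound (5) uses pairs of switches only $h$ steps apart, so it does not give the same threshold when every gap must be at least $\tau$. The adaptive lower bound is proved for deterministic methods. Finally, (10) uses global inner products, whose communication cost would have to be counted in a decentralized implementation.

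## A PROOFS FOR STATIC METHODS

Parameterize curvature by

$$\lambda(u)=\tfrac12(L-\mu)(\cosh\delta-u).$$

This maps $[-1,1]$ onto $[\mu,L]$ and maps $\cosh\delta$ to zero. Let $C_k$ be the Chebyshev polynomial of degree $k$. We use two classical facts (Rivlin, 1990). If $p$ is a real polynomial of degree at most $k$ with $|p|\le M$ on $[-1,1]$, then

$$\max_{[-1,1]}|p^{(i)}|\le M\,C_k^{(i)}(1)\quad(i\ge0),\qquad |p(\cosh\phi)|\le Me^{k\phi}\quad(\phi\ge0). \tag{16}$$

The first is V. A. Markov's inequality. The second follows from Chebyshev's extremal growth bound.

### A.1 The lower bound

Let $K_{n,j}$ consist of the points of $[-1,1]^n$ whose coordinates share a common value, with at most $j$ exceptions.

**Lemma 5 (Extrapolation from few switches).** *If a real polynomial $P(u_1,\dots,u_n)$ has degree at most $h$ in each variable, then*

$$|P(\cosh\delta,\dots,\cosh\delta)|\le Z_{n,j}\sup_{K_{n,j}}|P|,\qquad Z_{n,j}=\cosh(h\delta)^n+(h\sinh\delta)^je^{nh\delta}. \tag{17}$$

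*Proof.* Put $T=nh$, $M=\sup_{K_{n,j}}|P|$ and $q(u)=P(u,\dots,u)$. The degree of $q$ is at most $T$. For $j=0$ the claim follows from the growth bound in (16), so assume $j\ge1$.

*Step 1: derivatives on the interval.* Fix $u\in[-1,1]$ and a multi-index $\alpha$ with $|\alpha|\le j$. Set the variables outside the support of $\alpha$ equal to $u$. At most $j$ variables remain, and $|P|\le M$ on their entire cube. Applying Markov's inequality in each remaining variable gives

$$|\partial^\alpha P(u,\dots,u)|\le M\prod_{k=1}^nC_h^{(\alpha_k)}(1).$$

Multiply by $i!/\alpha!$ and sum over $|\alpha|=i$. With $Q=(C_h)^n$, the chain and Leibniz rules yield

$$|q^{(i)}(u)|\le M\,Q^{(i)}(1),\qquad 0\le i\le j,\quad u\in[-1,1]. \tag{18}$$

All roots of $Q$ are real and less than one, and $Q(1)=1$. Hence $Q(1+z)=\prod_{l=1}^T(1+a_lz)$ with $a_l>0$ and $\sum_la_l=Q'(1)=nh^2=Th$. It follows that

$$0\le Q^{(i)}(1)\le(Th)^i\qquad\text{for all }i\ge0. \tag{19}$$

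*Step 2: the Taylor polynomial.* By (18) and the nonnegativity in (19),

$$\left|\sum_{i<j}\frac{q^{(i)}(1)}{i!}(\cosh\delta-1)^i\right|\le M\,Q(\cosh\delta)=M\cosh(h\delta)^n.$$

*Step 3: the remainder.* Equations (18) and (19), with the growth bound applied to $q^{(j)}$, give

$$|q^{(j)}(\cosh\phi)|\le M(Th)^je^{T\phi}.$$

For $0\le\phi\le\delta$ we have $\cosh\delta-\cosh\phi\le(\delta-\phi)\sinh\delta$ and $\sinh\phi\le\sinh\delta$. Substituting $u=\cosh\phi$ in the integral remainder therefore gives

$$\begin{aligned}\left|\int_1^{\cosh\delta}\frac{(\cosh\delta-u)^{j-1}}{(j-1)!}q^{(j)}(u)\,du\right|&\le M(Th\sinh\delta)^j\int_0^\delta\frac{(\delta-\phi)^{j-1}}{(j-1)!}e^{T\phi}\,d\phi\\&\le M(Th\sinh\delta)^j\,e^{T\delta}\,T^{-j}.\end{aligned}$$

Adding the two bounds proves (17). ∎

*Proof of (5).* Put $n=T/h$ and $j=\lfloor S/2\rfloor$. Take $x_0=1$, and use the objective $\frac12\lambda(u_k)x^2$ throughout block $k$. Every $u\in K_{n,j}$ defines an instance with at most $2j\le S$ switches.

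By induction in (2), $x_t$ is a polynomial of degree at most one in each earlier curvature, and it equals one when those curvatures vanish. Thus $x_T=P(u)$, where $P$ has degree at most $h$ in each variable and $P(\cosh\delta,\dots,\cosh\delta)=1$. Lemma 5 proves (5) for deterministic coefficients.

For random coefficients, let $V$ be the finite-dimensional space of restrictions to $K_{n,j}$ of all polynomials with these degree bounds. By (17), evaluation at $(\cosh\delta,\dots,\cosh\delta)$ is a well-defined linear functional on $V$. We may assume $\mathbb E|P(u)|<\infty$ throughout $K_{n,j}$, since otherwise there is nothing to prove. Finitely many point evaluations give coordinates on $V$, so the random restriction of $P$ has a mean in $V$. The functional equals one on that mean. Hence

$$1\le Z_{n,j}\sup_{u\in K_{n,j}}|\mathbb EP(u)|\le Z_{n,j}\sup_{u\in K_{n,j}}\mathbb E|P(u)|.\qquad∎$$

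### A.2 The two matching methods

Let $H_k$ be the Hessian in block $k$, and define the symmetric matrix $U_k$ by $H_k=\lambda(U_k)$. Starting from $X_k$, take $h$ gradient steps with sizes $1/\lambda(\xi_i)$, where the $\xi_i$ are the roots of $C_h$. The result $Y_k$ satisfies

$$Y_k-x_\star=\frac{C_h(U_k)}{\cosh(h\delta)}(X_k-x_\star),\qquad \|C_h(U_k)\|\le1. \tag{20}$$

Choosing $X_{k+1}=Y_k$ attains $R_0$ under any number of switches.

*Proof of (6).* Write $\vartheta=h\delta\le1$, $a=1-\eta$ and $D=\cosh\vartheta-1\in[\vartheta^2/2,1]$. Define $\psi>0$ by $\cosh\psi=1+a^2D$. Equivalently, $\sinh(\psi/2)=a\sinh(\vartheta/2)$, so convexity of $\sinh$ on $[0,\infty)$ gives $a\vartheta\le\psi\le\vartheta$. Use the static update

$$X_{k+1}=X_k+e^{-2\psi}(X_k-X_{k-1})+2ae^{-\psi}\cosh\vartheta\,(Y_k-X_k),\qquad X_{-1}=X_0=x_0. \tag{21}$$

For $h=1$ this is ordinary heavy ball. By (20), the scaled errors $z_k=e^{k\psi}(X_k-x_\star)$ obey

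$$z_{k+1}=2B_kz_k-z_{k-1},\qquad B_k=(\cosh\psi)I-a\big((\cosh\vartheta)I-C_h(U_k)\big).$$

Since $-I\preceq C_h(U_k)\preceq I$,

$$I-B_k\succeq a\eta D\,I\succeq\tfrac14\eta\vartheta^2I,\qquad I+B_k\succeq\eta(2-aD)I\succeq\eta I.$$

Therefore $G_k=[(I-B_k)(I+B_k)^{-1}]^{1/2}$ has spectrum in $[\omega_-,\omega_+]$, where

$$\omega_-=\vartheta\sqrt{\eta/8},\qquad \omega_+=\sqrt{2/\eta},\qquad \omega_-\omega_+=\frac\vartheta2,\qquad \Gamma:=\frac{\omega_+}{\omega_-}=\frac4{\eta\vartheta}.$$

Define the action

$$A_k(z,z')=\langle G_k(z+z'),z+z'\rangle+\langle G_k^{-1}(z-z'),z-z'\rangle.$$

In an eigendirection of $B_k$ with eigenvalue $b$, it equals $2(z^2+z'^2-2bzz')/\sqrt{1-b^2}$. The map $(z,z')\mapsto(2bz-z',z)$ preserves this expression. Thus

$$A_k(z_{k+1},z_k)=A_k(z_k,z_{k-1}).$$

Without a switch, $A_{k+1}=A_k$. At a switch, the spectral bounds give $G_{k+1}\preceq\Gamma G_k$ and $G_{k+1}^{-1}\preceq\Gamma G_k^{-1}$, so $A_{k+1}\le\Gamma A_k$. No commutation between different Hessians is needed.

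Initially $z_{-1}=e^{-\psi}z_0$, and hence

$$A_0(z_0,z_{-1})\le(4\omega_++\vartheta^2/\omega_-)\|z_0\|^2\le6\omega_+\|z_0\|^2.$$

Because $1/\omega_+\ge\omega_-$, we also have $A_k(z,z')\ge2\omega_-\|z\|^2$. After $n=T/h$ blocks, $\|z_n\|^2\le3\Gamma^{S+1}\|z_0\|^2$. Finally, $n\psi\ge(1-\eta)\delta T$, which proves (6). ∎

### A.3 Rates and the threshold

Taking logarithms in (5) gives the right side of (7). For the left side, full restart gives $R_0$. If $\tau\delta\ge1$, choose $\eta=1/(2\tau\delta)$ in (6) to obtain the second entry. If $\tau\delta<1$, that entry is negative and needs no proof.

By (7), $R_{\rm st}(\tau)=R_0$ whenever

$$2\delta\tau\le\log(1/(h\sinh\delta))=\Lambda-o(1).$$

For the other direction put $\zeta=2\delta\tau$. The second entry on the left of (7) equals

$$\frac\delta\zeta\big(\zeta-\Lambda-\log\zeta-\log(4e)\big).$$

At $\zeta=\Lambda+\log\Lambda+3$, the bracket tends to $3-\log(4e)>0$. Meanwhile $R_0\le h\delta^2/2=\delta e^{-\Lambda}/2=o(\delta/\zeta)$. So $R_{\rm st}>R_0$ there for all sufficiently small $h\delta$, and monotonicity proves (8).

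At $\tau=c\tau_c$ we have $\zeta=(c+o(1))\Lambda$, and both sides of (7) are $(1-1/c+o(1))\delta$. For $h=1$, substitute $\delta\sim2/\sqrt\kappa$ and $\Lambda\sim\frac12\log\kappa$ to obtain (9). This completes Theorem 1. ∎

### A.4 Proof of Corollary 2

Choose an integer $j$ with $j-c(2j+1)/2\ge2$, and put $W=h\lceil(2j+1)\tau/h\rceil$. Divide a horizon $T=kW$ into $k$ windows. In each window allow any curvature sequence from $K_{W/h,j}$. A window contains at most $2j+1$ switches, including its opening boundary. The total is at most $T/\tau$, and the burst condition holds with $N_0=4j+2$.

Apply Lemma 5 successively to the variables of each window. This gives (17) on the product set, with constant $Z_{W/h,j}^k$. The argument for random coefficients is unchanged. The rate is therefore at most $W^{-1}\log Z_{W/h,j}$.

Our choice of $j$ gives $(h\sinh\delta)^je^{\delta W}=O((h\delta)^2)$. Hence the rate is at most $R_0+O((h\delta)^2/W)$. Since $R_0\sim h\delta^2/2$ and $h/W\to0$, this equals $(1+o(1))R_0$. Full restart attains $R_0$. ∎

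## B PROOFS FOR ADAPTIVE METHODS

### B.1 One checkpoint

*The proposal routine.* For an $L'$-smooth convex $F$ with minimizer $p$, taking $m$ accelerated gradient steps from $x$ gives a point $z$ with

$$F(z)-F(p)\le 2L'\|x-p\|^2/(m+1)^2$$

(Beck & Teboulle, 2009). Taking $m$ steps of the fixed-coefficient method OGM-G from $z$ gives a point $y$ with

$$\|\nabla F(y)\|^2\le4L'(F(z)-F(p))/(m+1)^2$$

(Kim & Fessler, 2021). Their concatenation is $\mathsf G_m$, and (12) follows. This combination was noted by Nesterov et al. (2021).

We also use two standard contractions on $\mathcal F$ (Nesterov, 2004). Gradient steps of sizes $1/L$ and $2/(L+\mu)$ multiply the distance to $x_\star$ by at most $1-1/\kappa$ and $1/\cosh\delta$, respectively.

*Proof of (11).* Put $o=y-g/(2\mu)$ and $\rho=\|g\|/(2\mu)$. Strong monotonicity, $\langle g,y-x_\star\rangle\ge\mu\|y-x_\star\|^2$, is equivalent to $\|o-x_\star\|\le\rho$. The cases $\theta=1$ and $g=0$ are immediate. Otherwise $\rho=\theta\|x-o\|$, and

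$$\|x^+-x_\star\|^2=\theta\|x-x_\star\|^2+(1-\theta)\big(\|o-x_\star\|^2-\theta\|x-o\|^2\big).$$

The last bracket is at most $(\theta^2-\theta)\|x-o\|^2\le0$. ∎

**Lemma 6.** *In Algorithm 1, the distance from the saved point to $x_\star$ never increases. A successful round at level $n$ multiplies its square by at most $(1+n^2/\kappa)^{-1}$. A round whose queries all use the same objective succeeds.*

*Proof.* The first two statements follow from (11) and the gradient-step contraction. At level one, the gradient step alone gives the stated factor.

Suppose the round uses one function $f$. Let $p$ minimize $F=f+\frac\gamma2\|\cdot-x\|^2$, which is $2L$-smooth and $\gamma$-strongly convex. By (12),

$$\|\nabla F(y)\|\le\frac{2\sqrt8\,L}{16n^2}\|x-p\|\le\frac\gamma2\|x-p\|.$$

Strong convexity gives $\|y-p\|\le\frac12\|x-p\|$. Thus $w=x-y$ satisfies $\|w\|\ge\frac12\|x-p\|$.

Let $g=\nabla f(y)$. Since $\nabla F(y)=g-\gamma w$, we obtain $\|g-\gamma w\|\le\gamma\|w\|$, that is, $2\gamma\langle g,w\rangle\ge\|g\|^2$. If $g\ne0$, then

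$$\|g+2\mu w\|\ge\frac{\langle g+2\mu w,g\rangle}{\|g\|}\ge(1+\mu/\gamma)\|g\|.$$

Because $\mu/\gamma=n^2/\kappa$, the round succeeds. It also succeeds if $g=0$. ∎

### B.2 The upper bounds in Theorem 3

If $T<8$, the first gradient step gives the factor $e^{-1/\kappa}$, which suffices because $\Phi\le49/\kappa$. Assume $T\ge8$, and consider the completed rounds. By Lemma 6, at most $S$ of them fail.

The level moves along the path $1,2,4,\dots,\bar n$, starting at one. Crossings of each edge alternate between upward and downward. Match each failure at level $n$ with the preceding upward crossing of that edge, which is a success at level $n/2$. Distinct failures receive distinct successes.

Let $\Sigma\ge1$ be the sum of the successful levels. The failed levels sum to at most $2\Sigma$. The unfinished round also has level at most $2\Sigma$, since any level above one was first reached by doubling a successful level. Therefore $T\le40\Sigma$.

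Split the successes into three groups. In each case let $\Sigma'$ denote the group's sum of levels.

- Successes at level $\bar n$ have $\sum n^2\ge\frac12\sqrt\kappa\,\Sigma'$.
- Matched successes number at most $S$. By Cauchy–Schwarz, they have $\sum n^2\ge\Sigma'^2/(S+1)$.
- The remaining successes have distinct levels, all powers of two. The largest is at least $\Sigma'/2$, so $\sum n^2\ge\Sigma'^2/4$.

Some group has $\Sigma'\ge T/120$. Hence the sum of $n^2/\kappa$ over successful rounds is at least an absolute constant times $\Phi$. Lemma 6 and the inequality $\log(1+v)\ge v/2$ on $[0,1]$ prove the upper bound in (13).

For the sharp constant on $\mathcal Q$, use a different proposal. From the saved point $x$, run $N$ Chebyshev steps. Then run $\mathsf G_m$ on the objective itself, with $m=\lceil2\sqrt\kappa\rceil$, and apply (10). The round costs $N'\le N+7\sqrt\kappa$ queries and never increases the error.

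If the round contains no switch, (20) and (12) give $\|g\|\le2\mu e^{-\delta N}\|x-x_\star\|$. Both $x^+$ and $x_\star$ lie in a ball of diameter $\|g\|/\mu$, so the error is multiplied by at most $2e^{-\delta N}$. At least $T/N'-1-S$ completed rounds contain no switch. For $\delta N\ge\log2$, it follows that

$$R_{\rm ad}(\tau)\ge(1/N'-1/\tau)(\delta N-\log2).$$

Taking $N=\lceil(\tau\sqrt\kappa)^{1/2}\rceil$ gives $(1-o(1))\delta$ when $\tau/\sqrt\kappa\to\infty$. ∎

### B.3 The lower bound in Theorem 3

We chain copies of the classical Chebyshev hard instance (Nemirovsky, 1992). The direction left undiscovered in one phase becomes the unknown minimizer of the next.

*Step 1: one phase.* Fix $m\ge1$, and let $u_k=\cos(k\pi/m)$ for $0\le k\le m$. Let $\ell_k$ be the corresponding Lagrange basis polynomials evaluated at $\cosh\delta$. Their signs are $(-1)^k=C_m(u_k)$, so $\sum_k|\ell_k|=\cosh(m\delta)$.

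Put $H=\operatorname{diag}(\lambda(u_k))$, and let $v$ be the unit vector with entries $(|\ell_k|/\cosh(m\delta))^{1/2}$. For every polynomial $p$ of degree at most $m$ with $p(0)=1$, interpolation and Cauchy–Schwarz give

$$1\le\sum_k|\ell_k|\,|p(\lambda(u_k))|\le\cosh(m\delta)\,\|p(H)v\|.$$

Thus the distance $\sigma$ from $v$ to $\operatorname{span}(Hv,\dots,H^mv)$ is at least $1/\cosh(m\delta)$.

The vectors $Hv,\dots,H^{m+1}v$ are independent, because the eigenvalues are distinct and nonzero and $v$ has no zero entry. Rewrite $H$ and $v$ in their Gram–Schmidt basis, choosing the last sign so that $v=(v_1,\dots,v_m,\sigma)$. Then $Hv$ is a multiple of the first basis vector. Also, $H$ maps the span of the first $i$ basis vectors into the span of the first $i+1$.

*Step 2: chaining.* Put $m=\lceil T/(S+1)\rceil$ and $T'=(S+1)m$. Extend the method to $T'$ queries by repeating its output. Given orthonormal vectors $e_1,\dots,e_{T'+1}$, define unit vectors

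$$w_{S+1}=e_{T'+1},\qquad w_b=\sum_{i=1}^mv_ie_{bm+i}+\sigma w_{b+1}\quad(0\le b\le S).$$

Take $x_0=0$ and $x_\star=w_0$. Let $H_b$ act as $H$ on the ordered basis $(e_{bm+1},\dots,e_{bm+m},w_{b+1})$, and as $\mu I$ on its orthogonal complement. For $bm\le t<(b+1)m$, set

$$f_t(x)=\tfrac12\langle H_b(x-x_\star),x-x_\star\rangle.$$

This instance has at most $S$ switches. Moreover, $x_\star-\sigma^bw_b\in\operatorname{span}(e_1,\dots,e_{bm})$. By Step 1, if $x_t$ is orthogonal to every $e_i$ with $i>t$, then $\nabla f_t(x_t)$ is determined by $x_t$ and $e_1,\dots,e_{t+1}$.

*Step 3: choosing the basis.* Work in dimension $2T'+2$. After the method produces $x_t$, choose $e_{t+1}$ orthogonal to $x_0,\dots,x_t$ and to the earlier basis vectors. By Step 2, all answers are consistent with the completed instance. The output is orthogonal to $e_{T'+1}$, while $\langle x_\star,e_{T'+1}\rangle=\sigma^{S+1}$. Hence

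$$E_{\rm ad}(T,S)\ge\cosh(m\delta)^{-(S+1)}. \tag{22}$$

Now use $m\le2T/(S+1)$, $\delta\le4/\sqrt\kappa$ and $\log\cosh z\le\min\{z,z^2/2\}$. This proves the lower bound in (13), and (14) follows. Taking $S=0$ in (22) also gives $R_{\rm ad}\le\delta$, which completes Theorem 3. ∎

### B.4 Proof of Corollary 4

If $E_{\rm st}(T,S)\le\varepsilon$, one term in the denominator of (5) is at least $1/(2\varepsilon)\ge e^{\ell/2}$. Thus

$$T\log\cosh\delta\ge\ell/2\qquad\text{or}\qquad\delta T\ge\ell/2+\lfloor S/2\rfloor\log(1/\sinh\delta).$$

For $\kappa\ge16$ and $S\ge2$, this is the required lower bound on $N_{\rm st}$.

Gradient descent gives the upper bound $O(\kappa\ell)$ on $\mathcal F$. Theorem III.3 of Rogozin et al. (2020), combined with strong convexity, shows that Nesterov's constant-momentum method under at most $S$ switches satisfies

$$\|x_T-x_\star\|^2\le(\kappa+1)\,\kappa^S\,(1-\kappa^{-1/2})^T\,\|x_0-x_\star\|^2.$$

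That method is static, and it gives the upper bound $O(\sqrt\kappa(\ell+S\log\kappa))$.

For adaptive methods, apply (13) with $S$ replaced by $\min\{S,T-1\}$. The resulting $\Phi$ is at least $\ell$ exactly when

$$T\ge\max\Big\{\sqrt\kappa\,\ell,\ \min\big\{\kappa\ell,\sqrt{(S+1)\kappa\ell}\big\}\Big\}.$$

Up to absolute constants, this is the second expression in (15). ∎
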